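# The largest asymmetry in dependence that *qad* can report

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dependence measure *qad* assigns two numbers to a pair of variables, $q(X,Y)$ and $q(Y,X)$, and reports their difference as asymmetry. Both are computed from one checkerboard copula of resolution $N$. We ask how far apart they can be. We prove that when $q(X,Y)$ approaches 1 and $q(Y,X)$ approaches 0, the product $(1-q(X,Y))\,q(Y,X)$ is asymptotically at least $\kappa^2/(4N)$. The constant $\kappa=1.1198\ldots$ is best possible and is given in closed form. The largest asymmetry at resolution $N$ is therefore $1-(\kappa+o(1))N^{-1/2}$. At the default resolution, the largest asymmetry over all samples of size $n$ is $1-(\kappa+o(1))n^{-1/4}$. The proof turns the question into an optimal quantization problem in the plane for a distance whose unit ball is a kite, and solves that problem exactly.

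## Introduction

Knowing $X$ may determine $Y$ while knowing $Y$ says almost nothing about $X$. Junker, Griessenberger and Trutschnig (1) proposed to measure this imbalance by $a=q(X,Y)-q(Y,X)$, where $q$ is Trutschnig's dependence measure $\zeta_1\in[0,1]$ (2). Their estimator aggregates the empirical copula on an $N\times N$ grid, by default with $N=\lfloor\sqrt n\rfloor$, and evaluates $\zeta_1$ at the resulting checkerboard and at its transpose. At the population level $|a|$ comes arbitrarily close to 1, as the maps $x\mapsto mx \bmod 1$ show. The simulations in (1) indicate, however, that such asymmetries emerge slowly. This suggests a question about the scale on which $a$ is read: *how large an asymmetry can be reported at resolution $N$, whatever the data?*

Earlier extremal results concern a different kind of asymmetry, the distance between a copula and its transpose. Its maximum was found for the uniform metric in (3, 4) and for the metric $D_1$ in (5). Griessenberger and Trutschnig (6) bounded $\zeta_1$ and Chatterjee's $\xi$ on the maximizers. For checkerboards, Rockel (7) gave formulas for several measures of association, and Ansari and Wiesel (8) obtained convergence rates for plug-in estimators. To our knowledge, neither the constant nor the order of the gap between 1 and the largest value of $|a|$ has been determined before.

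*The link with planar quantization*

Our answer rests on a location problem: place points in the plane so as to minimize the mean distance to the nearest point. For the Euclidean distance, Fejes Tóth's moment theorem shows that the hexagonal arrangement is optimal (9); see (10) for cells of equal mass. The distance that arises from *qad* is not symmetric. It is the absolute value in one coordinate plus a quantile loss (11) in the other.

The closest geometric result that we know is due to Sriamorn and Xue (12). Extending Januszewski's theorem for triangles (13), they showed that lattices give the thinnest translative coverings by convex quadrilaterals, and Sriamorn (14) found those lattices. We borrow from (12) the scheme of counting the corners of staircases and using concavity in their number. Here the cells need not be staircases, and area is replaced by the integral of a function that changes sign.

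## Results and Discussion

*A trade-off between the two directions.* For every $N$ and every checkerboard of resolution $N$,

$$\bigl(1-q(X,Y)\bigr)\Bigl(q(Y,X)+\frac{3}{4N}\Bigr)\ge\frac{9\pi^2}{512\,N}$$

(Theorem 2.2). Hence no data set, with or without ties, gives $|a|>0.78$ at $N=4$, the smallest resolution recommended in (1). None gives $|a|>0.87$ at $N=26$, the resolution of the climate example there.

Along sequences with $q(X,Y)\to1$ and $q(Y,X)\to0$, the best possible inequality is

$$\liminf_{N\to\infty}\;N\,\bigl(1-q(X,Y)\bigr)\,q(Y,X)\ \ge\ \frac{\kappa^2}{4}=0.3134\ldots,$$

where

$$\kappa=\frac{40\sqrt2}{3}-\frac{99\sqrt{14}}{32}-8\sqrt2\,\arcsin\frac9{16}+\frac{39}{64}\arccos\frac59=1.1198\ldots$$

Equality can be achieved with $1-q(X,Y)$ tending to zero at any prescribed rate slower than $1/N$ (Theorem 4.5). In this sense the boundary of the attainable region near the point $(1,0)$ is a hyperbola.

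*The largest asymmetry.* At resolution $N$,

$$\max|a|=1-\frac{\kappa+o(1)}{\sqrt N}.$$

The same formula gives the maximum over samples of size $n$ whenever $N\to\infty$ and $N=o(n^{2/3})$ (Theorem 4.6). The exponent $2/3$ cannot be increased.

At the default resolution, a *dependence* of $1-\varepsilon$ can be reported with about $\varepsilon^{-2}/4$ observations. The smallest sample that can report an *asymmetry* of $1-\varepsilon$ has size $(\kappa^4+o(1))\varepsilon^{-4}$, where $\kappa^4\approx1.57$. This limit is deterministic and comes from the grid.

*Nearly extremal dependence structures.* The sawtooth copulas used in (1), aligned with the grid, give the constant $\sqrt2$ instead of $\kappa$ (Example 5.1). The optimal constant is reached by patching together lattices whose shape varies with the quantile level $\tau$ of $Y$. The optimal tile changes type at $\tau=1/6$ and $\tau=5/6$. Between these levels it loses its mirror symmetry, and our construction mixes the two mirror images to keep the marginal of $X$ uniform. We do not determine the exact maximum for fixed $N$, or the rate of the $o(1)$ terms.

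# Supporting information

## 1 Mathematical description of the problem

Section 2 expresses both directions of $\zeta_1$ through one partition of the unit square and proves the bound for fixed $N$. Section 3 solves the quantization problem for kites. Section 4 derives the main results, and Section 5 contains an example.

## 2 Notation and preliminaries

We write $|S|$ for the area of $S$. For a copula $A$ with Markov kernel $K_A$ and transpose $A^t$,

$$\zeta_1(A)=3\int_0^1\!\!\int_0^1|K_A(x,[0,y])-y|\,dx\,dy .$$

If $(X,Y)\sim A$, then $q(X,Y)=\zeta_1(A)$ and $q(Y,X)=\zeta_1(A^t)$.

Let $I_i=(\frac{i-1}N,\frac iN]$, with midpoint $x_i$. The class $\mathcal{CB}_N$ consists of the copulas with a density $k_A$ that is constant on each $I_i\times I_j$. The checkerboard $\mathcal{CB}_N(B)$ of a copula $B$ gives these squares the same masses as $B$ does. The empirical copula of a sample of size $n$ without ties is the element of $\mathcal{CB}_n$ that puts mass $1/n$ on each of the $n$ squares given by the rank pairs.

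We use two standard facts. The $L^1$-distance of two distribution functions equals that of their quantile functions, and it is at most $\mathbf E|Z-Z'|$ for any coupling $(Z,Z')$ of the two laws.

Fix $A\in\mathcal{CB}_N$. Write $K_i(y)=K_A(x,[0,y])$ for $x\in I_i$, so that $\frac1N\sum_iK_i(y)=y$. Let $F_y(x)=K_{A^t}(y,[0,x])$ and

$$W_i=\bigl\{(u,y)\in[0,1]^2:\ F_y(\tfrac{i-1}N)<u\le F_y(\tfrac iN)\bigr\}.$$

Up to null sets the $W_i$ partition the unit square. The section of $W_i$ at height $y$ is an interval of length $K_i'(y)/N$. Finally, put

$$\Gamma(v,y)=\min\{v(1-y),\,(1-v)y\}.$$

**Lemma 2.1.** *For every $A\in\mathcal{CB}_N$,*

$$1-\zeta_1(A)=\frac6N\sum_i\int_0^1\Gamma(K_i(y),y)\,dy,\tag{2.1}$$

$$\zeta_1(A^t)+\frac3{4N}\ \ge\ 3\sum_i\int_{W_i}|u-x_i|\,du\,dy\ \ge\ \frac3{4N}\iint k_A^2 .\tag{2.2}$$

*Proof.* We have $|v-y|=v(1-y)+(1-v)y-2\Gamma(v,y)$. Put $v=K_i(y)$, average over $i$, and use $\int_0^12y(1-y)\,dy=\frac13$. This gives (2.1).

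Next, $\zeta_1(A^t)=3\iint|F_y^{-1}(u)-u|\,du\,dy$. The function $(u,y)\mapsto F_y^{-1}(u)$ is uniformly distributed and maps $W_i$ into $I_i$. Hence $\sum_i\int_{W_i}|F_y^{-1}(u)-x_i|=\frac1{4N}$, and the triangle inequality gives the first part of (2.2). The second part holds because the integral of $|u-x_i|$ over an interval of length $p$ is at least $p^2/4$. ∎

**Theorem 2.2.** *For every $N$ and every $A\in\mathcal{CB}_N$,*

$$(1-\zeta_1(A))\Bigl(\zeta_1(A^t)+\frac3{4N}\Bigr)\ge\frac{9\pi^2}{512N},\qquad |\zeta_1(A)-\zeta_1(A^t)|\le1-\frac{3\pi}{8\sqrt{2N}}+\frac3{4N}.$$

*Proof.* Let $(X,Y)\sim A$ and $V=K_A(X,[0,Y])$. Then $V$ is uniform, and

$$\mathbf P(V\le t,\,Y\le t)=\frac1N\sum_i\min\{t,K_i(t)\}\ge t^2 .$$

Write $V=\sin^2\theta$ and $Y=\sin^2\eta$ with $\theta,\eta\in[0,\pi/2]$. The last inequality gives

$$\mathbf E|\theta-\eta|\le\int_0^{\pi/2}2\sin^2s\cos^2s\,ds=\frac\pi8 .$$

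Moreover $\mathbf E\sin2\theta=\mathbf E\sin2\eta=\pi/4$, and

$$2\sqrt{\Gamma(V,Y)}=\sin(\theta+\eta)-\sin|\theta-\eta|\ge\tfrac12(\sin2\theta+\sin2\eta)-|\theta-\eta| .$$

Thus $\mathbf E\sqrt{\Gamma(V,Y)}\ge\pi/16$. By (2.1) and the Cauchy–Schwarz inequality,

$$\frac{\pi^2}{256}\le\frac{1-\zeta_1(A)}6\iint k_A^2 .$$

Together with (2.2) this proves the first claim. The second follows from the inequality of arithmetic and geometric means, applied to $A$ and to $A^t$. ∎

## 3 Optimal quantization for kites

For $\tau\in(0,1)$ set

$$\rho_\tau(v)=\tau v^++(1-\tau)v^-,\qquad g_\tau(u,v)=|u|+2\rho_\tau(v).$$

With $\gamma=|1-2\tau|$, define the continuous function

$$Q(\tau)=\begin{cases}\dfrac{16-6\gamma-9\gamma^2}{\sqrt{2(64-48\gamma-9\gamma^2)}},&\gamma\le\frac23,\\[3mm](2+3\gamma)\sqrt{\dfrac{1-\gamma}{2(1+2\gamma)}},&\gamma\ge\frac23,\end{cases}\qquad\text{and put}\qquad\kappa=\int_0^1Q(\tau)\,d\tau .$$

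The substitutions $t=3\gamma+8$ on the first range and $4\gamma-1=3\cos\varphi$ on the second give

$$\sqrt2\,\kappa=\Bigl(\frac{80}3-6\sqrt7-16\arcsin\frac9{16}\Bigr)+\frac3{16\sqrt2}\Bigl(\frac{13}2\arccos\frac59-\sqrt{14}\Bigr),$$

which is the value stated in the main text.

A *periodic set* $Z$ is a nonempty finite union of cosets of a planar lattice. Its points are called *sites*, and $d(Z)$ is their number per unit area. For a convex body $\mathcal K$ let

$$\mathcal E(\mathcal K,Z)=\int_0^\infty\bigl(\text{proportion of the plane not covered by }Z+r\mathcal K\bigr)\,dr .$$

If $0\in\mathcal K$ and $g(z)=\inf\{r>0:z\in r\mathcal K\}$, then $\mathcal E(\mathcal K,Z)$ is the mean value of $\min_{p\in Z}g(z-p)$. The quantity $\mathcal E$ does not change when $\mathcal K$ is translated, or when one invertible linear map is applied to both arguments. We may therefore put the origin at a vertex of the kite.

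Accordingly, fix $\gamma\in(0,1)$, let $P=[0,\infty)^2$, and define on $P$

$$G(x,y)=\max\{x+\gamma y,\ y+\gamma x\}=\tfrac{1+\gamma}2(x+y)+\tfrac{1-\gamma}2|x-y|,\qquad f=1-G.$$

Let $\mathcal K_\gamma=\{z\in P:G(z)\le1\}$. The function $f$ is strictly decreasing in each variable and negative outside $[0,1]^2$. Put

$$\psi(a,b)=\max_{t\ge0}\int_a^b\!\!\int_0^tf(x,y)\,dy\,dx,\qquad M_k=\max_{0=a_0\le\dots\le a_k}\ \sum_{j=1}^k\psi(a_{j-1},a_j).$$

Thus $M_k$ is the largest integral of $f$ over $k$ adjacent columns. The next lemma uses the exchange argument for Monge weights (15).

**Lemma 3.1.** *We have $M_{k-1}+M_{k+1}\le2M_k$ for $k\ge2$. Hence $M_{k+1}\le M_2+(k-1)(M_2-M_1)$ for all $k\ge0$.*

*Proof.* We first show that for $a\le b\le c\le d$,

$$\psi(a,d)+\psi(b,c)\le\psi(a,c)+\psi(b,d),\qquad\psi(b,c)\le\psi(a,c).\tag{3.1}$$

Both are clear if $b=c$. Otherwise let $t$ and $t'$ be optimal heights for $(a,d)$ and $(b,c)$, and put $\phi(x)=\int_t^{t'}f(x,y)\,dy$. Optimality of $t'$ gives $\int_b^c\phi\ge0$.

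If $t'\ge t$, then $\phi$ is nonincreasing. Using $t'$ on $(a,c)$ and $t$ on $(b,d)$ gains $\int_a^b\phi\ge0$. If $t'<t$, then $\phi$ is nondecreasing. Using $t$ on $(a,c)$ and $t'$ on $(b,d)$ gains $\int_c^d\phi\ge0$. This proves the first inequality, and the same argument with $t=0$ proves the second.

Let $(a_j)_{j\le k+1}$ and $(b_j)_{j\le k-1}$ be optimal for $M_{k+1}$ and $M_{k-1}$, and put $b_k=\infty$. Take the least $j\ge1$ with $a_{j+1}\le b_j$. Then $b_{j-1}\le a_j$. The sequences

$$(a_0,\dots,a_j,b_j,\dots,b_{k-1}),\qquad(b_0,\dots,b_{j-1},a_{j+1},\dots,a_{k+1})$$

have $k$ columns each. Their values sum to at least $M_{k-1}+M_{k+1}$, by the first inequality in (3.1) if $j<k$ and by the second if $j=k$. ∎

**Lemma 3.2.** *Every periodic set $Z$ satisfies $\mathcal E(\mathcal K_\gamma,Z)\ge1-d(Z)M_2$.*

*Proof.* Order the plane coordinatewise. For distinct sites $p,p'\le z$, say that $p'$ *beats* $p$ at $z$ if $G(z-p')<G(z-p)$, with ties broken by the lexicographic order of the sites. The cell $V_p$ consists of the points $z\ge p$ at which no site beats $p$. The cells are bounded and partition the plane.

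The *parent* of $p$ is the winner at the point $p$ among the sites $p'\le p$ with $p'\neq p$. Each site has exactly one parent. By periodicity, the mean number of children per site is therefore 1. In view of Lemma 3.1, it suffices to prove that

$$\int_{V_p}f(z-p)\,dz\le M_{k+1}\quad\text{if $p$ has $k$ children.}\tag{3.2}$$

Assume $p=0$, and let $B_{p'}\subseteq P$ be the set on which $p'$ beats $0$. Call a subset of $P$ *north-west closed* if with $(x,y)$ it contains $[0,x]\times[y,\infty)$. Define *south-east closed* symmetrically. There are four cases for $p'=(p_1',p_2')\ne0$.

- If $p'\le0$, then $B_{p'}$ is empty.
- If $p'\ge0$, then $B_{p'}=p'+P$.
- If $p_1'<0<p_2'$, then $G(z-p')-G(z)$ is a nondecreasing function of $x-y$, so $B_{p'}$ is north-west closed.
- If $p_2'<0<p_1'$, then likewise $B_{p'}$ is south-east closed.

In the second case only the minimal elements of $(Z\cap P)\setminus\{0\}$ matter for the union of the $B_{p'}$. Suppose such an element $p'$ is not a child of $0$. Its parent $p''$ lies outside $P$ by minimality, and $p'\in B_{p''}$. If $B_{p''}$ is north-west closed, then $B_{p'}\cup B_{p''}$ contains $[0,\infty)\times[p_2',\infty)$. We may then enlarge $B_{p'}$ to this north-west closed set without changing the union. The south-east case is symmetric. Consequently

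$$V_0=S\setminus(E_1\cup E_2),\qquad S=P\setminus\bigcup_{p'\text{ child of }0}(p'+P),$$

where $E_1$ is north-west closed and $E_2$ is south-east closed.

We now replace $E_1$ and $E_2$ by straight cuts. Let

$$b=\inf\bigl(\{1\}\cup\{y:(x,y)\in E_1,\ f(x,y)\le0\}\bigr),$$

$$a=\inf\bigl(\{1\}\cup\{x:(x,y)\in E_2,\ f(x,y)\le0\}\bigr),$$

and $S'=S\cap([0,a)\times[0,b))$. By definition, $S'\cap\{f\le0\}\subseteq V_0$.

Conversely, suppose $f(x,y)>0$ and $y>b$. Then $y<1$, so some $(x',y')\in E_1$ has $y'<y$ and $f(x',y')\le0$. Monotonicity of $f$ forces $x'>x$, whence $(x,y)\in E_1$. The same reasoning applies if $x>a$. Thus $V_0\cap\{f>0\}\subseteq S'$ up to a null set.

It follows that $\int_{V_0}f\le\int_{S'}f$. Since $S'$ consists of at most $k+1$ adjacent columns, (3.2) follows. ∎

**Lemma 3.3.** *The maximum $M_2$ is attained on an L-shaped set of area $s=2(1-\gamma)/Q(\tau)^2$, where $|1-2\tau|=\gamma$. Moreover $M_2=s/3$.*

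*Proof.* The mean of $f$ on the right edge of an optimal single rectangle is zero. It is therefore positive on the lower half of that edge, and attaching a thin column there shows that $M_2>M_1$. So a maximizer for $M_2$ has the form

$$S=([0,a]\times[0,b])\cup([a,c]\times[0,t]),\qquad0<a<c,\quad t>0 .$$

The mean of $f(\cdot,t)$ is zero on $[a,c]$ and hence positive on $[0,a]$, so $b>t$. By stationarity, $G$ has mean 1 on each of the four edges of $S$ off the axes. Reflecting in the diagonal if necessary, we assume $t\le a$.

The edges $\{c\}\times[0,t]$ and $[a,c]\times\{t\}$ lie in $\{x\ge y\}$ and give

$$c=1-\tfrac12\gamma t,\qquad a=1-\tfrac32\gamma t .$$

Suppose $b<a$. The edge $\{a\}\times[t,b]$ then gives $a+\frac12\gamma(t+b)=1$. By convexity, the mean of $G$ on the top edge is at most $\frac12(b+a+\gamma b)<a+\frac12\gamma b<1$, a contradiction. Hence $b\ge a$, and the two remaining conditions are

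$$b=1-\tfrac12\gamma a,\qquad a+\tfrac12\gamma(t+b)+(1-\gamma)\frac{(b-a)^2}{2(b-t)}=1 .$$

The last equation is equivalent to $\gamma(b-2t)(b-t)+(1-\gamma)(b-a)^2=0$. Put $D=16-6\gamma-9\gamma^2>0$. After substituting for $a$ and $b$ and multiplying by $16/\gamma$, the equation factors as

$$\bigl((2+3\gamma)t-2\bigr)\bigl(Dt-8+6\gamma\bigr)=0 .$$

The two solutions $(a,b,c,t)$ and their areas $ab+(c-a)t$ are

$$\frac{2\,(1,\ 1+\gamma,\ 1+\gamma,\ 1)}{2+3\gamma},\qquad s_1=\frac{4(1+2\gamma)}{(2+3\gamma)^2},$$

$$\frac{(16-18\gamma,\ 16-14\gamma,\ 16-10\gamma-6\gamma^2,\ 8-6\gamma)}D,\qquad s_2=\frac{4(1-\gamma)(64-48\gamma-9\gamma^2)}{D^2}.$$

The first always satisfies the assumed inequalities. The second does so exactly when $\gamma\le\frac23$.

For a stationary $S$, differentiating $\int_{rS}f=r^2|S|-r^3\int_SG$ at $r=1$ gives $\int_Sf=|S|/3$. So the admissible solution of larger area is the maximizer. Since

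$$s_2-s_1=\frac{12\gamma^2(2-3\gamma)^3}{D^2(2+3\gamma)^2},$$

we get $s=s_2$ for $\gamma\le\frac23$ and $s=s_1$ otherwise. This is the stated value. ∎

**Theorem 3.4.** *Let $\tau\in(0,1)$.*

*(i) For every rectangle $\Omega$ and all $p_1,\dots,p_\nu\in\mathbf R^2$,*

$$3\int_\Omega\min_ig_\tau(z-p_i)\,dz\ \ge\ Q(\tau)\,|\Omega|^{3/2}\nu^{-1/2}.$$

*(ii) Some lattice of determinant 1 has a bounded fundamental domain $T\ni0$ with $3\int_Tg_\tau=Q(\tau)$.*

*Proof.* First let $\tau\ne\frac12$. Lemma 3.2, applied to $rZ$, gives $r\,\mathcal E(\mathcal K_\gamma,Z)\ge1-d(Z)s/(3r^2)$. With $r=\sqrt{d(Z)s}$ this becomes

$$\mathcal E(\mathcal K_\gamma,Z)\ge\tfrac23\,(d(Z)s)^{-1/2}.\tag{3.3}$$

The optimal set $S$ of Lemma 3.3 tiles the plane under the lattice generated by $(a,t)$ and $(c,t-b)$. For this lattice $d=1/s$ and $\mathcal E\le\frac1s\int_SG=\frac23$, so equality holds in (3.3).

The set $\mathcal K=\{g_\tau\le1\}$ is the quadrilateral with vertices $(\pm1,0)$, $(0,\frac1{2\tau})$ and $(0,-\frac1{2(1-\tau)})$. In both $\mathcal K$ and $\mathcal K_\gamma$, one diagonal bisects the other and is itself divided in the ratio $(1+\gamma):(1-\gamma)$. They are therefore affinely equivalent. Their areas are $2/(1-\gamma^2)$ and $1/(1+\gamma)$, so (3.3) transforms into

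$$3\,\mathcal E(\mathcal K,Z)\ge Q(\tau)\,d(Z)^{-1/2},\tag{3.4}$$

with equality for some lattice. For $\tau=\frac12$, the bound $1-\mathcal E(\mathcal K,Z)\le d(Z)\int(1-g_\tau)^+=\frac23d(Z)$ and the same scaling give (3.4). Equality is attained because $\mathcal K$ is a square.

For (i), extend the points periodically with period cell $\Omega$. This can only decrease the minimum, and (3.4) applies. For (ii), scale an optimal lattice to determinant 1. Take for $T$ the set of points whose $g_\tau$-nearest site is $0$, with lexicographic tie-breaking. ∎

## 4 Checkerboard copulas of maximal asymmetry

Let $w=w_N$ and $h=h_N$ be positive sequences with $w\to0$, $h\to0$ and $wh=1/N$. They will be the typical width and height of the sets $W_i$. For $A\in\mathcal{CB}_N$ put

$$\Psi_N(A)=\frac{\zeta_1(A^t)}w+\frac{1-\zeta_1(A)}h .$$

We show that the minimum of $\Psi_N$ tends to $\kappa$, starting with the lower bound.

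**Lemma 4.1.** *For any $A_N\in\mathcal{CB}_N$ we have $\liminf\Psi_N(A_N)\ge\kappa$.*

*Proof.* We may pass to a subsequence that realizes the lower limit and assume that this limit is finite. Then $\zeta_1(A_N)\to1$. By Lemma 2.1,

$$\Psi_N(A_N)+\tfrac34h\ \ge\ \frac3w\sum_i\int_{W_i}|u-x_i|+\frac6{hN}\sum_i\int_0^1\Gamma(K_i(y),y)\,dy.\tag{4.1}$$

Fix $m\ge3$ and $1\le j\le m-2$. We estimate the part of the right side that comes from $y\in J=[a,b]=[\frac jm,\frac{j+1}m]$. With $\tau=\frac j{m-1}$ we have, for $y\in J$,

$$\Gamma(v,y)\ge\min\{v(1-b),(1-v)a\}=(1-\tfrac1m)\,\Gamma(v,\tau).$$

Choose $c_i$ with $K_i(c_i)=\tau$, and let $c_i'$ be the point of $J$ nearest to $c_i$. Then

$$\begin{aligned}\int_J\Gamma(K_i(y),\tau)\,dy&\ge(1-\tau)\int_a^{c_i'}(K_i(y)-K_i(a))\,dy+\tau\int_{c_i'}^b(K_i(b)-K_i(y))\,dy\\&=\int_J\rho_\tau(y-c_i')\,dK_i(y)=N\int_{W_i\cap\{y\in J\}}\rho_\tau(y-c_i')\,du\,dy .\end{aligned}$$

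Rescale by $(u,y)\mapsto(u/w,y/h)$. The band $[0,1]\times J$ becomes a rectangle $\Omega$ of area $N/m$. With $p_i=(x_i/w,c_i'/h)$, its contribution to (4.1) is at least

$$\Bigl(1-\frac1m\Bigr)\frac3N\int_\Omega\min_ig_\tau(z-p_i)\,dz.\tag{4.2}$$

We next count the sites. For all $y$,

$$\Gamma(K_i(y),y)\ge\min\{y,1-y\}\min\{\tau,1-\tau\}\,\bigl|K_i(y)-\mathbf 1_{\{c_i\le y\}}\bigr| .$$

Let $H_N$ be the empirical distribution function of the $c_i$. Averaging over $i$ and using (2.1) gives $\int_0^1\min\{y,1-y\}|y-H_N(y)|\,dy\to0$. By monotonicity $H_N(y)\to y$ uniformly, so $N/m+o(N)$ of the $c_i$ lie in $J$.

All other sites $p_i$ lie on the two horizontal sides of $\Omega$. Round their first coordinates to multiples of a fixed $\delta>0$. This changes the integrand in (4.2) by at most $\delta$, and leaves only $O(1/(w\delta))=o(N)$ distinct sites of this kind.

By Theorem 3.4(i), the quantity (4.2) is therefore at least $(1-\frac1m)\frac1m(Q(\tau)-3\delta)-o(1)$. Sum over $j$, then let $\delta\to0$ and $m\to\infty$. The sums are Riemann sums for $\kappa$. ∎

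For the upper bound we majorize $\Psi_N$ by a functional that is affine in the copula. Define

$$\ell(y,c)=\int_y^c(1-t)\,dt\quad(y\le c),\qquad\ell(y,c)=\int_c^yt\,dt\quad(y\ge c).$$

For $\mathbf c\in[0,1]^N$, a copula $B$ and $(X,Y)\sim B$, put $\iota=\lceil NX\rceil$ and

$$\Theta_{\mathbf c}(B)=\mathbf E\Bigl[\frac3w\,\bigl|\{NY\}-x_\iota\bigr|+\frac6h\,\ell(Y,c_\iota)\Bigr],$$

where $\{\cdot\}$ denotes the fractional part.

**Lemma 4.2.** *For all $B$ and $\mathbf c$ we have $\Psi_N(\mathcal{CB}_N(B))\le\Theta_{\mathbf c}(B)+\frac34h+6w$.*

*Proof.* Let $(X',Y')$ be uniform on the grid square that contains $(X,Y)$. Then $(X',Y')\sim A=\mathcal{CB}_N(B)$. The variable $\{NY\}$ is uniform and independent of $\lceil NY\rceil$. Conditioning on $\lceil NY\rceil$ and using the coupling bound gives

$$\zeta_1(A^t)\le3\,\mathbf E|X'-\{NY\}|\le3\,\mathbf E|x_\iota-\{NY\}|+\tfrac3{4N}.$$

Also,

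$$\int_0^1\Gamma(K_i(y),y)\,dy\le\int_0^{c_i}K_i(y)(1-y)\,dy+\int_{c_i}^1(1-K_i(y))\,y\,dy=\int\ell(y,c_i)\,dK_i(y).$$

Since $\ell$ is 1-Lipschitz in $y$, (2.1) gives $1-\zeta_1(A)\le6\,\mathbf E\,\ell(Y,c_\iota)+6/N$. Divide the two bounds by $w$ and $h$ respectively, and add. ∎

The first coordinates of the sites must be the prescribed points $x_i$, up to an average error that is small compared with the width of one tile. The random shifts and reflections in the next proof achieve this.

**Lemma 4.3.** *We have $\limsup_{N\to\infty}\inf_{B,\mathbf c}\Theta_{\mathbf c}(B)\le\kappa$.*

*Proof.* Fix $m$. For $1\le j\le m$ let

$$\tau_j=\frac{j-1/2}m,\qquad\beta_j=1+\frac1{2m\min\{\tau_j,1-\tau_j\}}\le2 .$$

Then $\ell(y,c)\le\beta_j\rho_{\tau_j}(y-c)$ for $y,c\in[\frac{j-1}m,\frac jm]$. By dominated convergence, $\kappa_m=\frac1m\sum_j\beta_jQ(\tau_j)\to\kappa$.

Let $T_j$ be the tile of Theorem 3.4(ii) for $\tau_j$, and let $r$ bound the diameters of these $m$ tiles. Fix a multiple $L$ of $m$. Below, $o(\cdot)$ refers to $N\to\infty$ with $m$ and $L$ fixed. We cut $\Omega=[0,1/w]\times[0,1/h]$ into $N$ pieces of area 1, each containing a marked site.

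*Step 1: tiles.* Divide $\Omega$ into $L$ equal horizontal strips. Suppose a strip lies between the heights $\frac{j-1}{mh}$ and $\frac j{mh}$. Take the lattice tiling by $T_j$, reflect it in the vertical axis with probability $\frac12$, and translate it uniformly modulo its lattice. Do this independently for the different strips.

Keep the tiles contained in their strip, with the corresponding lattice points as sites. Since $g_\tau$ is even in $u$, a kept tile $T$ with site $p$ satisfies $3\int_Tg_{\tau_j}(z-p)\,dz=Q(\tau_j)$.

*Step 2: the remainder.* The uncovered set $R$ lies within distance $r$ of the boundaries of the strips. Its area is therefore $o(N)$, and it is an integer.

Divide $\Omega$ into a grid of at most $N/L^2$ rectangles with sides in $[L,2L]$. List them so that consecutive rectangles are adjacent. Going through the list, cut $R$ into consecutive pieces of area 1, and mark any point of each piece. A piece spanning $k$ consecutive rectangles has diameter at most $4Lk$, and these numbers $k$ sum to at most $|R|+N/L^2$. So the diameters of these pieces sum to at most $4N/L+o(N)$.

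*Step 3: matching the marginal.* Number all pieces $S_1,\dots,S_N$ so that their sites $(s_i,t_i)$ satisfy $s_1\le\dots\le s_N$. For $0\le u\le1/w$ put

$$\delta_i(u)=\mathbf 1_{\{s_i\le u\}}-\bigl|S_i\cap([0,u]\times\mathbf R)\bigr|,\qquad\Delta(u)=\sum_i\delta_i(u)=\#\{i:s_i\le u\}-\frac uh .$$

Passing to inverse functions and using $x_i/w=(i-\frac12)h$ gives

$$\int_0^{1/w}|\Delta(u)|\,du=\sum_i\int_{i-1}^i|s_i-\theta h|\,d\theta\ \ge\ \sum_i\Bigl|s_i-\frac{x_i}w\Bigr| .\tag{4.3}$$

We have $|\delta_i|\le1$, and $\delta_i$ vanishes outside the horizontal extent of $S_i$. So the pieces of Step 2 contribute at most $4N/L+o(N)$ to the left side of (4.3).

Let $\Delta_l$ be the sum of the $\delta_i$ over the kept tiles of strip $l$. A tile contributing at $u$ lies in $[u-r,u+r]\times\mathbf R$. Comparing areas gives $|\Delta_l(u)|\le2r/(Lh)$.

Now let $r\le u\le1/w-r$. Whether a tile contributing at $u$ is kept depends only on the height of its site. The admissible heights form an interval whose length $\lambda_l$ is the same for both reflections. Given the reflection, the lattice points form a stationary point process of intensity 1. Hence the conditional expectation of $\Delta_l(u)$ is

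$$\pm\lambda_l\int_{T_j}u'\,du'\,dv,$$

with opposite signs for the two reflections. Thus $\mathbf E\Delta_l(u)=0$. Independence of the strips gives $\mathbf E|\sum_l\Delta_l(u)|\le2r/(h\sqrt L)$.

The two remaining intervals of length $r$ contribute at most $4r^2/h=o(N)$ to $\int|\sum_l\Delta_l|$. Therefore some realization satisfies

$$\sum_i|s_i-x_i/w|\le2rN/\sqrt L+4N/L+o(N).\tag{4.4}$$

*Step 4: the copula.* Fix this realization and put $c_i=ht_i$. Let $(U,Y')$ be uniform on $[0,1]^2$, and let $\iota$ be the index of the piece containing $(U/w,Y'/h)$. Let $X$ be uniform on $I_\iota$, and set $Y=(\lceil NY'\rceil-1+U)/N$.

Both $X$ and $Y$ are uniform, so their joint distribution function is a copula $B$. Since $\{NY\}=U$ and $|Y-Y'|\le1/N$,

$$\Theta_{\mathbf c}(B)\le\frac1N\sum_i\int_{S_i}\Bigl(3|u-s_i|+\frac6h\,\ell(hv,ht_i)\Bigr)du\,dv+\frac3N\sum_i\Bigl|s_i-\frac{x_i}w\Bigr|+6w .$$

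For a kept tile of type $j$ the integral is at most $\beta_jQ(\tau_j)$, and there are at most $N/m$ such tiles. For a piece of Step 2 it is at most nine times the diameter. With (4.4) we obtain

$$\Theta_{\mathbf c}(B)\le\kappa_m+6r/\sqrt L+48/L+o(1).$$

Let $N\to\infty$, then $L\to\infty$, and finally $m\to\infty$. ∎

The three lemmas combine as follows.

**Theorem 4.4.** *If $w_N\to0$, $h_N\to0$ and $w_Nh_N=1/N$, then*

$$\lim_{N\to\infty}\ \min_{A\in\mathcal{CB}_N}\Bigl(\frac{\zeta_1(A^t)}{w_N}+\frac{1-\zeta_1(A)}{h_N}\Bigr)=\kappa .$$

We can now prove the two main results.

**Theorem 4.5.** *(i) If $A_N\in\mathcal{CB}_N$, $\zeta_1(A_N)\to1$ and $\zeta_1(A_N^t)\to0$, then*

$$\liminf_{N\to\infty}N\,(1-\zeta_1(A_N))\,\zeta_1(A_N^t)\ge\kappa^2/4 .$$

*(ii) If $\varepsilon_N\to0$ and $N\varepsilon_N\to\infty$, there are $A_N\in\mathcal{CB}_N$ with*

$$1-\zeta_1(A_N)\sim\varepsilon_N,\qquad\zeta_1(A_N^t)\sim\frac{\kappa^2}{4N\varepsilon_N}.$$

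*Proof.* Write $e_N=1-\zeta_1(A_N)$ and $q_N=\zeta_1(A_N^t)$.

(i) Suppose that $Ne_Nq_N\le c^2$ along a subsequence, where $0<c<\kappa/2$. We choose $e_N'\ge e_N$ and $q_N'\ge q_N$, both tending to zero, with $Ne_N'q_N'=c^2$. If $\max\{e_N,q_N\}\le c/\sqrt N$, take both equal to $c/\sqrt N$. Otherwise keep the larger number and increase the smaller one. With $h=e_N'/c$ and $w=q_N'/c$ we get $\Psi_N(A_N)\le2c<\kappa$ along the subsequence, contradicting Theorem 4.4.

(ii) Take $h=2\varepsilon_N/\kappa$ and $w=1/(Nh)$, and let $A_N$ minimize $\Psi_N$. The sum of $e_N/h$ and $q_N/w$ tends to $\kappa$. By (i), the lower limit of their product is at least $\kappa^2/4$. Hence both tend to $\kappa/2$. ∎

**Theorem 4.6.** *As $N\to\infty$,*

$$\max_{A\in\mathcal{CB}_N}|\zeta_1(A)-\zeta_1(A^t)|=1-\frac{\kappa+o(1)}{\sqrt N}.$$

*If $N=N(n)\to\infty$ and $N=o(n^{2/3})$, the same formula holds for the maximum over the empirical $N$-checkerboards of all samples of size $n$, whether or not ties are allowed. For $N=\lfloor\sqrt n\rfloor$ this maximum is $1-(\kappa+o(1))n^{-1/4}$.*

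*Proof.* Take $w=h=N^{-1/2}$, so that $\Psi_N(A)=\sqrt N\,(1-\zeta_1(A)+\zeta_1(A^t))$. Since $\mathcal{CB}_N$ is closed under transposition, the first claim is Theorem 4.4. It also gives the upper bound for samples.

For the lower bound, Lemma 4.3 provides $B$ and $\mathbf c$ with $\Theta_{\mathbf c}(B)\le\kappa+o(1)$. We compare $B$ with $\mathcal{CB}_n(B)$. The integrand of $\Theta_{\mathbf c}$ takes values in $[0,9\sqrt N]$. The squares of the $n$-grid whose interiors meet a line of the $N$-grid have total mass at most $2N/n$. Inside every other square the integrand varies by at most $9N^{3/2}/n$. Therefore

$$\Theta_{\mathbf c}(\mathcal{CB}_n(B))\le\Theta_{\mathbf c}(B)+27N^{3/2}/n\le\kappa+o(1).$$

By Birkhoff's theorem, every doubly stochastic matrix is a convex combination of permutation matrices. So $\mathcal{CB}_n(B)$ is a convex combination of empirical copulas of samples of size $n$ without ties. As $\Theta_{\mathbf c}$ is affine, one of these copulas, say $B_n$, satisfies $\Theta_{\mathbf c}(B_n)\le\kappa+o(1)$. Lemma 4.2 gives $\Psi_N(\mathcal{CB}_N(B_n))\le\kappa+o(1)$, as required. ∎

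**Remark 4.7.** For samples without ties the exponent $2/3$ cannot be increased. Let $N\le n$, and let $A$ be the empirical $N$-checkerboard of such a sample. Each horizontal strip meets at most $3n/N$ of the $n$ rank squares, so it has at most $6n/N$ occupied cells. The Cauchy–Schwarz inequality gives $\iint k_A^2\ge N^2/(6n)$. By (2.2), both $\zeta_1(A)$ and $\zeta_1(A^t)$ are then at least $\frac N{8n}-\frac3{4N}$. This is of larger order than $N^{-1/2}$ when $N/n^{2/3}\to\infty$.

## 5 An example

**Example 5.1.** [Sawtooth copulas] Let $N=mL$ with $L\ge2$, and let $A$ be the $N$-checkerboard of the copula of $(X,\,mX\bmod1)$ with $X$ uniform. Each $K_i$ is the uniform distribution function on an interval $[b,b+\frac1L]$, and

$$\int_0^1|K_i(y)-y|\,dy=\frac{b^2+(1-\frac1L-b)^2}{2(1-\frac1L)} .$$

Averaging over $b\in\{0,\frac1L,\dots,\frac{L-1}L\}$ gives $\zeta_1(A)=1-\frac1{2L}$. The case $m=1$ shows that a dependence of $1-\frac1{2N}$ is attainable at resolution $N$.

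Each function $F_y(x)-x$ consists of $m$ copies of one of the functions $K_i(x)-x$, shrunk by the factor $m$ in both coordinates. Hence $\zeta_1(A^t)=\zeta_1(A)/m$, and

$$\zeta_1(A)-\zeta_1(A^t)=\Bigl(1-\frac1m\Bigr)\Bigl(1-\frac1{2L}\Bigr)\le1-\sqrt{\frac2N}+\frac1{2N},$$

with equality for $m=2L$. These copulas have the optimal order, with the constant $\sqrt2=Q(\frac12)$ in place of $\kappa=\int_0^1Q$.
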